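\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{babel}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cess}{c_{\mathrm{ESS}}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Mode Hopping and the Exact Order of Accuracy of Global Particle Filter Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G-PFSO is a particle filter that maximizes a multi-modal expected log-likelihood online. Gerber and Douc conjectured that, with a fixed and large enough number $N$ of particles, heavy-tailed moves make it converge to the global maximizer at rate $t^{-1/2}$. We analyse the algorithm for fixed $N$, with multinomial resampling, and show that this conjecture is false for every $N$. The tails of the moves undergo a phase transition. If they are light, every local mode traps the particles with positive probability. If they are heavy, the particles hop between the modes forever and, in a well-specified model, spend a positive fraction of time at each of them. In this second phase the algorithm is nevertheless global: almost surely and from any initialization, its long-run error in a well-specified model is at most $N^{-2+o(1)}$, and the exponent $2$ cannot be improved over this class of models. Finally, replacing the average by another online statistic of the same run gives almost sure convergence to the global maximizer, even with two particles.
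\end{abstract}

\section{Introduction}

\subsection{Set-up and problem formulation}

Consider i.i.d.\ observations $(Y_t)_{t\geq1}$ and a family of densities $\{f_\theta,\,\theta\in\Theta\}$, with $\Theta\subset\R^d$. We write $\ell(\theta,y)=\log f_\theta(y)$ and $L(\theta)=\E\{\ell(\theta,Y_1)\}$. The task is to learn the global maximizer $\theta_\star$ of $L$, at a bounded cost per observation, when $L$ has several modes.

For this task \citet{GD} proposed Global Particle Filter Stochastic Optimization (G-PFSO). Its $N$ particles are weighted by the likelihood, resampled when the weights degenerate, and moved by random steps of scale $h_t\to0$. The steps are Gaussian, except at sparse times $(t_p)_{p\geq0}$ where they follow a Student's $t$-distribution with $\nu$ degrees of freedom. The output $\bar\theta_t^N$ is the Polyak--Ruppert average of the successive particle means.

The main theorem of that paper is the consistency of the ideal filter, which corresponds to $N=\infty$. For the algorithm itself, with $h_t=t^{-1/2}$ and a fixed large $N$, its Section 5 makes two conjectures.
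\begin{enumerate}[(C1)]
\item With probability at least $p_N>0$, where $p_N\to1$ as $N\to\infty$, the estimator $\bar\theta^N_t$ converges to $\theta_\star$ at rate $t^{-1/2}$.
\item If moreover $\nu\leq2$ then $\|\bar\theta_t^N-\theta_\star\|=O_\P(t^{-1/2})$.
\end{enumerate}
Behind both lies the question addressed here: in what sense is G-PFSO a global optimizer when $N$ is finite?

\subsection{Contribution of the paper}

Let $h_t=t^{-\alpha}$ and let the gaps $t_{p+1}-t_p$ be of order $t_p^\varrho\log t_p$. We show that the answer depends on
\[
\lambda=\alpha\nu+\varrho .
\]
To fix ideas take a smooth well-specified model with two modes, $\alpha=1/2$ and $\nu>1$. If $\lambda<1$ then, for any initial distribution and any $\kappa<1$, almost surely
\begin{equation}\label{eq:intro}
0<c_N\leq\liminf_{t\to\infty}\|\bar\theta_t^N-\theta_\star\|\leq\limsup_{t\to\infty}\|\bar\theta_t^N-\theta_\star\|\leq C_\kappa N^{-2\kappa}.
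\end{equation}
The upper bound is a global guarantee for the implemented algorithm over an infinite horizon. It is much smaller than the Monte Carlo rate $N^{-1/2}$, and its exponent is the best possible. The lower bound shows that $p_N=0$ for all $N$, so that both conjectures fail. If $\lambda\geq1$ then the estimator is close to the wrong mode with a probability that does not vanish. Hence (C2) is false for every $\nu\in(1,2]$.

Behind \eqref{eq:intro} is Theorem \ref{thm:hop}, which describes where the particles spend their time, for any number of modes and for misspecified models too. We also show that a learning rate faster than $t^{-3/4}$ can stop the particles at a point that is not stationary, and that when $\lambda<1$ a strongly consistent estimator can be extracted from the unmodified particle system.

\subsection{Scope of the theoretical analysis}

We treat smooth models on a bounded set, $\nu>1$, and multinomial resampling triggered by the effective sample size. The algorithm of \citet{GD} accepts any resampling scheme, but their experiments use SSP resampling, which our proofs do not cover. All results are asymptotic in $t$, and their constants may depend badly on $d$. We neither prove nor disprove (C1) when $\lambda>1$.

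\subsection{Additional notation and outline of the paper}

We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for the open ball of radius $r$ about $x$, and $\mathcal N_d$ and $t_{d,\nu}$ for the Gaussian and Student's distributions on $\R^d$. Section \ref{sec:algo} presents the algorithm and earlier work, Section \ref{sec:main} states the results and Section \ref{sec:end} concludes. Proofs are in Appendix \ref{app}.

\section{G-PFSO with finitely many particles}\label{sec:algo}

\subsection{The particle system}

Throughout, $\Theta$ is bounded, open and convex, $\Sigma$ is positive definite, and
\[
0<\varrho<\alpha<1,\quad \nu>1,\quad 1/N<\cess<1,\quad h_t=t^{-\alpha},\quad t_{p+1}-t_p\sim A\,t_p^\varrho\log t_p
\]
for some $A>0$. This includes all the schedules in the experiments of \citet{GD}. The increments $U_t^n$ are independent of each other and of the data, with law $t_{d,\nu}(0,h_t^2\Sigma)$ if $t\in(t_p)_{p\geq0}$ and $\mathcal N_d(0,h_t^2\Sigma)$ otherwise.

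The particles $\theta_1^1,\dots,\theta_1^N$ are drawn from an arbitrary distribution on $\Theta$ and receive normalized weights $W_1^n\propto f_{\theta_1^n}(Y_1)$. Given $\tilde\pi_t^N=\sum_nW_t^n\delta_{\theta_t^n}$, one iteration consists of three steps.
\begin{enumerate}
\item \emph{Resampling.} If $\mathrm{ESS}_t=1/\sum_n(W_t^n)^2\leq\cess N$, draw $\hat\theta_t^1,\dots,\hat\theta_t^N$ independently from $\tilde\pi_t^N$ and set $\hat W_t^n=1/N$. Otherwise set $(\hat\theta_t^n,\hat W_t^n)=(\theta_t^n,W_t^n)$.
\item \emph{Move.} Set $\theta_{t+1}^n=\hat\theta_t^n+U_t^n$.
\item \emph{Weighting.} Set $W_{t+1}^n\propto\hat W_t^nf_{\theta_{t+1}^n}(Y_{t+1})$, with $f_\theta=0$ for $\theta\notin\Theta$.
\end{enumerate}
The last step is undefined if all the weights vanish. In that case we put all particles, with equal weights, at a position $\hat\theta_t^n$ of maximal weight $\hat W_t^n$. We let
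\[
\Lambda_t^N=\frac1t\sum_{k=1}^t\tilde\pi_k^N,\qquad
\tilde\theta_t^N=\int\theta\,\tilde\pi_t^N(\dd\theta),\qquad
\bar\theta_t^N=\int\theta\,\Lambda_t^N(\dd\theta).
\]

\subsection{Two time scales}

The analysis rests on the quantities
\[
q_t=\frac{h_t^\nu}{At^\varrho\log t},\qquad
s_t=\max\big\{h_t^{2/3},\,q_t^{1/(1+\nu)}\big\},\qquad
\sigma=\min\Big(\frac{2\alpha}3,\frac{\lambda}{1+\nu}\Big),
\]
so that $q_t=t^{-\lambda+o(1)}$ and $s_t=t^{-\sigma+o(1)}$. Since $\nu>1$ we have $\alpha<2\sigma<\lambda$.

Informally, a given particle makes a jump of order one with probability of order $q_t$ per iteration. Between such jumps, and away from the stationary points of $L$, the particles form a cloud of width $s_t$ which is resampled every $1/s_t$ iterations and climbs $L$ at speed $s_t^2$. As $q_t\ll s_t^2$, the cloud reaches a mode before the next jump.

A particle that jumps then competes with the cloud. If it has left $\theta_\star$ for a worse basin, it can win only if the data carry its odds from about $1/N$ to about $N$. In a well-specified model this has probability at most of order $N^{-2}$. That probability does not decrease with $t$, which explains both sides of \eqref{eq:intro}.

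\subsection{Related approaches}

\citet{Chen} extend the consistency of the ideal filter to state-space models. Their particle error bounds have the form $C_tN^{-1/2}$, with no control on the growth of $C_t$, and they conjecture that a time-uniform bound holds. \citet{Gerber25} shows that a particle filter with fixed $N$ can make a large error infinitely often. Such a statement does not decide the fate of a time average. \citet{GH} obtain almost sure global convergence with a finite budget, for a different algorithm whose cost per observation is exponential in $d$.

The closest mathematical precedent is \citet{Pav07,Pav08}. There a one-dimensional gradient flow is perturbed by stable noise of polynomially decreasing intensity, and it either hops between the wells or is trapped, according to the cooling exponent. We borrow from this work, and from \citet{IP}, the separation of large jumps from small ones. Two features of G-PFSO require other arguments. It evaluates no gradient, so the attraction to a mode must be derived from the resampling mechanism. Moreover, a jump matters only if it wins the ensuing competition, and this is what singles out $\theta_\star$.

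The succession of rare invasions resembles the trait substitution sequence of adaptive dynamics \citep{Champagnat}, particularly its finite-population version, where harmful mutations can fix \citep{CL}. The positivity of the drift in Lemma \ref{lem:drift} is an instance of the fundamental theorem of \citet{Fisher}, and the scale $h_t^{2/3}$ is familiar from models of adaptation on a linear fitness landscape \citep{TLK}. For genetic algorithms with a deterministic fitness and increasing selection pressure, \citet{Cerf} proves that a large enough finite population finds the global optimum. Our results show that G-PFSO has no such critical size.

\section{Theoretical analysis of the particle system}\label{sec:main}

\subsection{Assumptions on the statistical model}

\begin{assumption}\label{A1}
For every $y$ the map $\ell(\cdot,y)$ is twice continuously differentiable on $\Theta$. This map and its first two derivatives are bounded in norm by $G(y)$, where $\E\{e^{cG(Y_1)}\}<\infty$ for some $c>0$.
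\end{assumption}

\begin{assumption}\label{A2}
There is $c>0$ such that $\var\{\ell(\theta,Y_1)-\ell(\theta',Y_1)\}\geq c\|\theta-\theta'\|^2$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

\begin{assumption}\label{A3}
There are points $m_1=\theta_\star,m_2,\dots,m_K$, each a strict local maximizer and an isolated stationary point of $L$, whose basins of attraction $D_1,\dots,D_K$ for the flow $\dot x=\Sigma\nabla L(x)$ in $\Theta$ cover $\Theta$ up to a Lebesgue null set. Moreover, $\sup_{\Theta\setminus B_r(\theta_\star)}L<L(\theta_\star)$ for all $r>0$.
\end{assumption}

Assumption \ref{A2} is a quantitative form of identifiability with a non-degenerate score. Assumption \ref{A3} holds if $L$ is a Morse function on the closure of a smooth domain, its global maximizer is unique and the flow points inwards on the boundary.

We call a mode $m_j$, $j\geq2$, \emph{contested} if $\P\{f_{m_j}(Y_1)>f_{\theta_\star}(Y_1)\}>0$. We measure how misleading the data can be by
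\begin{align*}
\kappa_\star&=\sup\big\{\kappa\in(0,1]:\ \E\{(f_\theta/f_{\theta_\star})^\kappa(Y_1)\}\leq1\text{ for all }\theta\in\Theta\setminus D_1\big\},\\
\rho_{j,r}(x)&=\P\big\{f_\theta(Y_1)\geq xf_{\theta'}(Y_1)\text{ for all }\theta\in B_r(m_j)\cap\Theta,\ \theta'\in B_r(\theta_\star)\cap\Theta\big\}.
\end{align*}

\begin{remark}\label{rem:ws}
We always have $\kappa_\star>0$; see the proof of Lemma \ref{lem:contest}. If the model is well-specified then the ratio $(f_\theta/f_{\theta_\star})(Y_1)$ has mean one, and it is not constant for $\theta\neq\theta_\star$. Hence $\kappa_\star=1$ and every $m_j$, $j\geq2$, is contested.
\end{remark}

\subsection{Main results}

Assumptions \ref{A1}--\ref{A3} are in force from now on. No constant depends on the initial distribution.

\begin{theorem}\label{thm:hop}
Let $\lambda<1$. There is a constant $c_N>0$ such that, almost surely, every weak limit point of $(\Lambda_t^N)_{t\geq1}$ has the form $\sum_{i=1}^Ka_i\delta_{m_i}$, with
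\begin{equation}\label{eq:low}
a_1\geq c_N,\qquad a_j\geq c_N\quad\text{for every contested mode }m_j .
\end{equation}
Moreover, for every $\kappa\in(0,\kappa_\star)$ and $r>0$ there are finite constants $C$ and $N_0$, not depending on $N$, such that if $N\geq N_0$ then almost surely every limit point satisfies
\begin{equation}\label{eq:rate}
C^{-1}\rho_{j,r}(N^2)\leq a_j\leq CN^{-2\kappa},\qquad j=2,\dots,K.
\end{equation}
\end{theorem}

The next theorem deals with lighter tails.

\begin{theorem}\label{thm:freeze}\leavevmode
\begin{enumerate}
\item If $\lambda=1$ then $\liminf_t\P(\|\bar\theta_t^N-m_j\|<r)>0$ for every contested mode $m_j$ and every $r>0$.
\item If $\lambda>1$ and $\sigma<1/2$ then $\P(\tilde\theta_t^N\to m_i)>0$ for every $i=1,\dots,K$.
\item If $\sigma>1/2$, $\nabla L(x)\neq0$ and $r>0$ then, with positive probability, $\tilde\theta_t^N$ converges to a non-stationary point in $B_r(x)$.
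\end{enumerate}
\end{theorem}

\begin{remark}
\citet[arXiv version, Appendix B]{GD} argue that $\alpha\nu\leq1$ prevents trapping, by a Borel--Cantelli argument which needs $\sum_ph_{t_p}^\nu=\infty$. Because the times $t_p$ are sparse, this series diverges only if $\alpha\nu+\varrho\leq1$. For their values $(\alpha,\varrho)=(0.5,0.1)$, the choice $\nu=1.5$ lies in the range of Theorem \ref{thm:hop}, whereas $\nu=2$ and $\nu=50$ lie in that of Theorem \ref{thm:freeze}.2. Their choice $(\alpha,\nu)=(0.8,50)$ lies in the range of Theorem \ref{thm:freeze}.3.
\end{remark}

\subsection{Applications of Theorems \ref{thm:hop} and \ref{thm:freeze}}

\begin{corollary}\label{cor}
If $\lambda<1$ and $\kappa\in(0,\kappa_\star)$ then $\limsup_t\|\bar\theta_t^N-\theta_\star\|\leq CN^{-2\kappa}$ almost surely, where $C$ does not depend on $N$.

Suppose next that the model is well-specified, that $K\geq2$ and that $\theta_\star$ is not in the convex hull of $m_2,\dots,m_K$, which is automatic if $K=2$. If $\lambda<1$ then $\liminf_t\|\bar\theta_t^N-\theta_\star\|$ is almost surely bounded below by a positive constant. If $\alpha<3/4$ then, whatever $N$, $\nu$ and $\varrho$, the estimator $\bar\theta_t^N$ does not converge to $\theta_\star$ in probability.
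\end{corollary}

The following example satisfies these hypotheses, and shows that the exponent in \eqref{eq:intro} is optimal.

\begin{proposition}\label{prop:ex}
Let $\Theta=(-2,2)$, let $f_\theta$ be the density of
\[
\mathcal N_1(a\theta,1)\otimes\mathcal N_1(a\theta^2,1)\otimes\mathcal N_1(0,e^{b(3/2-\theta)})
\]
and let $Y_1\sim f_{3/2}$. For every $b\geq0$ and all large $a$, Assumptions \ref{A1}--\ref{A3} hold with $K=2$. For every $\kappa>1$ one can choose $(a,b)$ so that, if $\lambda<1$ and $N$ is large, $\liminf_t\|\bar\theta_t^N-\theta_\star\|\geq N^{-2\kappa}$ almost surely.
\end{proposition}

Although the average is inconsistent, the run does identify $\theta_\star$. Let $\vartheta_t=\theta_t^n$ for the smallest $n$ with $W_t^n>0$. For $k\geq4$ cut $(2^k,2^{k+1}]$ into blocks of $k^2$ consecutive times, dropping the remainder. Let $\check\theta_k$ be the average of $\vartheta_t$ over a block that maximizes $\sum_t\ell(\vartheta_t,Y_t)$. This takes $O(d)$ memory and reuses the likelihood values computed by the filter. It is similar in spirit to the selection among parallel filters in \citet{ACM}.

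\begin{proposition}\label{prop:fix}
If $\lambda<1$ then $\check\theta_k\to\theta_\star$ almost surely, for every $N>1/\cess$.
\end{proposition}

With the value $\cess=0.7$ used by \citet{GD}, two particles therefore suffice. By Theorem \ref{thm:freeze}.2 the conclusion fails if $\lambda>1$, $\sigma<1/2$ and $K\geq2$.

\section{Future work and practical recommendations}\label{sec:end}

Three questions remain. The first is whether $\Lambda_t^N$ has a single limit point; this seems to require an ergodic theorem for the weights near a mode. The second is the extension to low-variance resampling, for which the regeneration used below is not available. The third is whether the probability of reaching $\theta_\star$ tends to one with $N$ when $\lambda>1$.

For a guarantee that does not depend on the initialization, our results support taking $1<\nu<(1-\varrho)/\alpha$. The price is a bias which is tiny in well-specified models, but for which our bound deteriorates when $\kappa_\star$ is small. Computing $\check\theta_k$ alongside $\bar\theta_t^N$ is a cheap safeguard. With light tails one should keep $\alpha<3/4$.

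\begin{thebibliography}{99}
\bibitem[Akyildiz et al.(2020)]{ACM} Akyildiz, \"O. D., Crisan, D. and M\'iguez, J. (2020). Parallel sequential Monte Carlo for stochastic gradient-free nonconvex optimization. \emph{Stat. Comput.}, 30:1645--1663.
\bibitem[Cerf(1998)]{Cerf} Cerf, R. (1998). Asymptotic convergence of genetic algorithms. \emph{Adv. Appl. Probab.}, 30:521--550.
\bibitem[Champagnat(2006)]{Champagnat} Champagnat, N. (2006). A microscopic interpretation for adaptive dynamics trait substitution sequence models. \emph{Stoch. Process. Appl.}, 116:1127--1160.
\bibitem[Champagnat and Lambert(2007)]{CL} Champagnat, N. and Lambert, A. (2007). Evolution of discrete populations and the canonical diffusion of adaptive dynamics. \emph{Ann. Appl. Probab.}, 17:102--155.
\bibitem[Chen et al.(2024)]{Chen} Chen, Y., Gerber, M., Andrieu, C. and Douc, R. (2024). Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.
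\bibitem[Fisher(1930)]{Fisher} Fisher, R. A. (1930). \emph{The Genetical Theory of Natural Selection}. Clarendon Press.
\bibitem[Gerber(2025)]{Gerber25} Gerber, M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.
\bibitem[Gerber and Douc(2022)]{GD} Gerber, M. and Douc, R. (2022). A global stochastic optimization particle filter algorithm. \emph{Biometrika}, 109:937--955. arXiv:2007.04803.
\bibitem[Gerber and Heine(2021)]{GH} Gerber, M. and Heine, K. (2021). Online inference with multi-modal likelihood functions. \emph{Ann. Statist.}, 49:3103--3126.
\bibitem[Greenberg and Mohri(2014)]{GM} Greenberg, S. and Mohri, M. (2014). Tight lower bound on the probability of a binomial exceeding its expectation. \emph{Statist. Probab. Lett.}, 86:91--98.
\bibitem[Imkeller and Pavlyukevich(2008)]{IP} Imkeller, P. and Pavlyukevich, I. (2008). Metastable behaviour of small noise L\'evy-driven diffusions. \emph{ESAIM Probab. Stat.}, 12:412--437.
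\bibitem[Kurzweil(1963)]{Kurzweil} Kurzweil, J. (1963). On the inversion of Ljapunov's second theorem on stability of motion. \emph{Amer. Math. Soc. Transl. Ser. 2}, 24:19--77.
\bibitem[Pavlyukevich(2007)]{Pav07} Pavlyukevich, I. (2007). Cooling down L\'evy flights. arXiv:cond-mat/0701651.
\bibitem[Pavlyukevich(2008)]{Pav08} Pavlyukevich, I. (2008). Simulated annealing for L\'evy-driven jump-diffusions. \emph{Stoch. Process. Appl.}, 118:1071--1105.
\bibitem[Tsimring et al.(1996)]{TLK} Tsimring, L. S., Levine, H. and Kessler, D. A. (1996). RNA virus evolution via a fitness-space model. \emph{Phys. Rev. Lett.}, 76:4440--4443.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Roadmap}

Lemmas \ref{lem:noise}--\ref{lem:relax} describe the system in the absence of large jumps, and Lemma \ref{lem:contest} the competition that follows one. Lemma \ref{lem:stage} combines them into bounds on the transitions between modes. These lemmas are stated in Section \ref{sec:prelim}, used in Sections \ref{sec:p1}--\ref{sec:p3} and proved in Section \ref{sec:plem}.

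\subsection{Additional notation and conventions}

After a linear change of variables we may take $\Sigma=I_d$. Limits are taken as $t\to\infty$ with $N$ fixed. Constants $c,C$ may change from line to line, and may depend on $N$ unless stated otherwise.

If $\sigma<1/2$, which is always so when $\lambda\leq1$, we fix $\gamma\in(2\sigma,\min(\lambda,1))$ and let
\[
R_t=\lceil t^\gamma\rceil,\qquad u_t=R_tq_t\sim\sum_{p:\,t\leq t_p<t+R_t}h_{t_p}^\nu .
\]
We then fix $\epsilon>0$ such that
\[
3\epsilon<\varrho,\qquad\alpha+2\epsilon<\min(1,2\sigma),\qquad\epsilon\nu<\lambda-\sigma .
\]
We also require $2\epsilon\nu<\lambda-\gamma$ if $\sigma<1/2$, and $\epsilon\nu<\lambda-1$ if $\lambda>1$.

The \emph{state} at time $t$ is $(\hat\theta_t^n,\hat W_t^n)_{n\leq N}$. The states form a Markov chain, and their effective sample size always exceeds $\cess N$. A particle is \emph{live} if its weight is positive. A \emph{collapse} is a resampling in which all offspring have the same parent, or a reset after all the weights have vanished. After a collapse all particles sit at one point, with equal weights. Given the past, a resampling is a collapse with probability $\sum_n(W^n)^N\geq N^{1-N}$.

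A \emph{kick} is a Student increment with $\|U_k^n\|>k^{-\epsilon}$. A given Student increment is a kick with probability $O(h_k^\nu k^{\epsilon\nu})$. The \emph{quiet system} is the algorithm in which each Student increment is conditioned not to be a kick. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(t^{-m})$ for every $m$, uniformly over the initial states under consideration.

Each $m_i$ is asymptotically stable for $\dot x=\nabla L(x)$. By the converse Lyapunov theorem \citep{Kurzweil} there is therefore a smooth $V_i:D_i\to[0,\infty)$, with compact sublevel sets and $V_i(m_i)=0$, such that $V_i>0$ and $\nabla V_i\cdot\nabla L<0$ on $D_i\setminus\{m_i\}$.

\subsection{Preliminary results}\label{sec:prelim}

The first four lemmas concern the quiet system started at time $t$.

\begin{lemma}\label{lem:noise}
Let $Z_t^n(v)=s_t^{-1}\sum_{t\leq k<t+\lfloor v/s_t\rfloor}U_k^n$. In the Skorokhod topology, $Z_t^n$ converges in law to a non-degenerate isotropic $\beta$-stable L\'evy process $Z$, for some $\beta\in(1,2]$. There is $p_0>1$ such that $\limsup_t\E\sup_{v\leq v_0}\|Z_t^n(v)\|^{p_0}<\infty$ for every $v_0$.
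\end{lemma}

Let $\zeta$ be the first collapse time after $t$. Let $\G$ be the event that $\zeta\leq t+t^{\alpha+\epsilon}$ and that, up to time $\zeta$, every particle stays within $t^{-\epsilon/2}$ of the position of its ancestor at time $t$. On $\G$ we say that the cycle from $t$ to $\zeta$ is \emph{good}.

\begin{lemma}\label{lem:cycle}
From any state, $\G$ holds w.o.p.
\end{lemma}

\begin{lemma}\label{lem:drift}
Start all particles at $x_t$ with equal weights, where $x_t\to x\in\Theta$ along a sequence of times and $\nabla L(x)\neq0$. Let $x_t+\Delta$ be the collapse point at time $\zeta$. Then $s_t^{-1}\E(\|\Delta\|\ind_\G)$ is bounded and, for some $\tau(x),b(x)\in(0,\infty)$,
\[
s_t\,\E\{(\zeta-t)\ind_\G\}\to\tau(x),\qquad s_t^{-1}\E(\Delta\ind_\G)\to b(x)\nabla L(x).
\]
\end{lemma}

\begin{lemma}\label{lem:relax}
Let $\sigma<1/2$ and $0<a\leq b$, and start with all live particles in $\{V_i\leq b\}$. Then w.o.p.\ the live particles stay in $\{V_i\leq2b\}$ during $(t,t+3R_t]$, and in $\{V_i\leq a\}$ during $[t+R_t/2,t+3R_t]$.
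\end{lemma}

The next lemma holds whatever the law of the increments.

\begin{lemma}\label{lem:contest}
Let $\kappa\in(0,\kappa_\star)$. There are $r_1>0$ and $n_0\in\mathbb N$ such that the following holds for all $N\geq2n_0$ and $z\in\Theta\setminus D_1$. Just before a weighting step give each live particle type 1 or type 2, inherited by its descendants, and let $O$ be the total weight of type 2 divided by that of type 1. Consider the event that type 1 dies out and that, at every weighting step until then, the live particles of the two types lie in $B_{r_1}(\theta_\star)\cap\Theta$ and $B_{r_1}(z)\cap\Theta$ respectively. Its conditional probability is at most $(2n_0O/N)^\kappa$.
\end{lemma}

We now return to the original system, with $\sigma<1/2$. Given $\delta>0$, a state has \emph{label} $i\geq1$ if all its live particles are in $\{V_i\leq\delta\}$, and label $0$ if there is no such $i$. A \emph{stage} starting at time $t$ ends at $t+R_t$ if no $U_k^n$ with $t\leq k<t+R_t$ is a kick, and at $t+2R_t$ otherwise. It is \emph{regular} if it contains no kick and, when its initial label is $i\geq1$, the live particles stay in $\{V_i\leq2\delta\}$ throughout. By Lemma \ref{lem:relax}, a stage is regular with probability $1-o(1)$, uniformly in its initial state.

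\begin{lemma}\label{lem:stage}
Let $\sigma<1/2$, $\kappa\in(0,\kappa_\star)$ and $r>0$. There are $C$ and $N_0$, independent of $N$ and $\delta$, and $c_N>0$, independent of $\delta$, such that the following holds for all small $\delta$ and all $t\geq t(N,\delta)$. For a stage that starts at time $t$ from any state with label $i$, the probability $P(j)$ of ending with label $j$ satisfies:
\begin{enumerate}[(a)]
\item if $i\geq1$ then $P(0)\leq\delta u_t$ and $1-P(i)\leq CNu_t$;
\item $P(1)\geq c_Nu_t$ for every $i$, and $P(j)\geq c_Nu_t$ if $i=1$ and $m_j$ is contested;
\item if $N\geq N_0$, $i=1$ and $j\geq2$ then $C^{-1}N\rho_{j,r}(N^2)u_t\leq P(j)\leq CN^{1-2\kappa}u_t$;
\item if $N\geq N_0$ and $i\geq2$ then $P(1)\geq C^{-1}Nu_t$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:hop}}\label{sec:p1}

Fix a small $\delta$ and, from a large time $T_0$ on, cut time into consecutive stages. Let $T_k$ and $I_k$ be the initial time and label of stage $k$. We use the martingale strong law: a square-integrable martingale satisfies $|M_n|=O(1+\langle M\rangle_n^b)$ almost surely, for every $b>1/2$.

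Apply this first to the compensated sum of the variables $R_{T_k}\ind\{\text{stage $k$ is not regular}\}$, $k<n$. The compensator is $o(T_n)$ and the bracket is at most $R_{T_n}T_n=O(T_n^{1+\gamma})$. Hence irregular stages almost surely occupy $o(T_n)$ of the time up to $T_n$.

Next we show that the flows into and out of a set $\mathcal S\subset\{1,\dots,K\}$ balance. Let $\chi_k=\ind\{I_k\in\mathcal S\}$, and let $p_k^\pm$ be the conditional probability, given the past at $T_k$, that $\chi_{k+1}-\chi_k=\pm1$. Put
\[
\omega_k=1/q_{T_k},\qquad F_n^\pm=\sum_{k<n}\omega_kp_k^\pm,\qquad M_n=\sum_{k<n}\omega_k(\chi_{k+1}-\chi_k)-F_n^++F_n^- .
\]
Since $\omega_k$ increases, summation by parts bounds the sum appearing in $M_n$ by $\omega_n$ in absolute value. We have $\omega_n=T_n^{\lambda+o(1)}$ with $\lambda<1$, and $F_n^-=O(T_n)$ by Lemma \ref{lem:stage}(a). The martingale $M$ has bracket at most $\omega_n(F_n^++F_n^-)$, so the strong law with $b$ close to $1/2$ gives $M_n=o(T_n+F_n^+)$. Consequently, almost surely,
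\begin{equation}\label{eq:flux}
F_n^+=F_n^-+o(T_n).
\end{equation}

Let $\Lambda$ be the weak limit of $\Lambda_t^N$ along a subsequence, and define $n$ by $T_n\leq t<T_{n+1}$, so that $t/T_n\to1$. Along a further subsequence,
\[
T_n^{-1}\sum_{k<n}R_{T_k}\ind\{I_k=i\}\to b_i,\qquad i=0,\dots,K.
\]
As irregular stages are negligible, $\sum_ib_i=1$, and the portmanteau theorem gives $\Lambda(V_i\leq2\delta)\geq b_i$ for $i\geq1$. Now insert Lemma \ref{lem:stage} in \eqref{eq:flux}, using $\omega_ku_{T_k}=R_{T_k}$. The sets $\{1,\dots,K\}$, $\{1\}$ and $\{j\}$, with $m_j$ contested, give respectively
\[
c_Nb_0\leq\delta,\qquad c_N(1-b_1)\leq CNb_1,\qquad c_Nb_1\leq CNb_j .
\]
For $N\geq N_0$ the sets $\{1\}$ and $\{j\}$, $j\geq2$, also give
\[
C^{-1}N\sum_{j\geq2}b_j\leq KCN^{1-2\kappa}+\delta,\qquad C^{-1}N\rho_{j,r}(N^2)\,b_1\leq CNb_j .
\]
Here $C$ does not depend on $N$, and neither $C$ nor $c_N$ depends on $\delta$.

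Almost surely all this holds for every $\delta$ in a sequence decreasing to zero. Let $(a_0,\dots,a_K)$ be a limit point of the corresponding vectors $(b_0,\dots,b_K)$. Then $a_0=0$ and $\Lambda(\{m_i\})\geq a_i$ for $i\geq1$, so $\Lambda=\sum_{i\geq1}a_i\delta_{m_i}$. The first set of inequalities yields \eqref{eq:low}, with a new $c_N$. The second yields the upper bound in \eqref{eq:rate}. After increasing $N_0$ we then have $a_1\geq1/2$, and the lower bound follows.\qed

\subsection{Proof of Theorem \ref{thm:freeze}}

\emph{Part 1.} Choose $\delta$ small, with $\{V_j\leq2\delta\}\subset B_{r/2}(m_j)$. Here $q_t=1/(At\log t)$. For large $t$ we can thus find three consecutive time intervals, the last being $(t',t]$, over each of which $\sum_kq_k=1+o(1)$. Then $t'/t\to0$. The sum of $u_{T_k}$ over the stages starting in any one of these intervals lies in $[1/3,2]$.

By Lemma \ref{lem:stage}(a), once a label $i\geq1$ is reached it is kept until time $t$ with conditional probability at least some $c>0$. By Lemma \ref{lem:stage}(b), some stage starting in the first interval ends with label 1, with probability at least $1-e^{-c_N/3}$. Given this, sum over the stages starting in the second interval the probability that the first change of label occurs there and is to $j$. The result is at least $c\,c_N/3$. So, with probability bounded below, the label is $j$ from time $t'+2R_{t'}$ until time $t$. Irregular stages occupy an expected fraction $o(1)$ of $[0,t]$, and the claim follows.

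\medskip
In Parts 2 and 3 we have $\lambda>1$, so $\sum_ph_{t_p}^\nu t_p^{\epsilon\nu}<\infty$. Hence, for large $t$, with positive probability there is no kick from time $t$ on, and conditionally on this the system is quiet. As the increments have positive densities, the particles at time $t$ lie in any given non-empty open subset of $\Theta$ with positive probability. It therefore suffices to study the quiet system started in such a set at a large time $t$.

\medskip
\emph{Part 2.} Start in $\{V_i\leq1\}$ and apply Lemma \ref{lem:relax}, with $a=b=1$, to successive stages. The failure probabilities sum to $o(1)$, so with probability $1-o(1)$ the live particles stay in $\{V_i\leq2\}$ forever. Applying the lemma with $b=2$ and arbitrarily small $a$, together with the Borel--Cantelli lemma, we see that on this event they almost surely converge to $m_i$.

\medskip
\emph{Part 3.} Decrease $r$ so that the closure of $B_r(x)$ is in $\Theta$ and contains no stationary point, and start in $B_{r/2}(x)$. Let $\zeta_j$ and $X_j$, $j\geq0$, be the successive collapse times and points, and $\G_j$ the event that the cycle starting at $\zeta_j$ is good. By Lemma \ref{lem:cycle} all cycles are good with probability $1-o(1)$. By Lemma \ref{lem:drift} and compactness, when $X_j\in B_r(x)$ the conditional mean of $\|X_{j+1}-X_j\|\ind_{\G_j}$ is at most a constant times that of $\sum_{\zeta_j\leq k<\zeta_{j+1}}s_k^2$. Therefore
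\[
\E\sum_j\|X_{j+1}-X_j\|\ind_{\G_j}\ind\{X_j\in B_r(x)\}\leq C\sum_{k\geq t}s_k^2=o(1),
\]
because $2\sigma>1$. With probability $1-o(1)$ the points $X_j$ thus converge in $B_r(x)$, and the particles converge to the same limit.\qed

\subsection{Proofs of Corollary \ref{cor} and Propositions \ref{prop:ex} and \ref{prop:fix}}\label{sec:p3}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\lambda<1$, every limit point of $\bar\theta_t^N-\theta_\star$ has the form $\sum_{j\geq2}a_j(m_j-\theta_\star)$. The upper bound follows from \eqref{eq:rate}, and from the boundedness of $\Theta$ when $N<N_0$. The norm of this limit point is at least $\sum_{j\geq2}a_j$ times the distance from $\theta_\star$ to the convex hull of $m_2,\dots,m_K$. The lower bound thus follows from \eqref{eq:low} and Remark \ref{rem:ws}. If $\alpha<3/4$ then $\sigma<1/2$, and the cases $\lambda\geq1$ are covered by Theorem \ref{thm:freeze}.
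\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Assumption \ref{A1} holds with $G(y)=C(1+\|y\|^2)$. The coordinates of $Y_1$ are independent, and the first contributes $a^2(\theta-\theta')^2$ to the variance in Assumption \ref{A2}. As $a\to\infty$,
\[
a^{-2}L'(\theta)\to-(\theta-3/2)(2\theta+1)(\theta+1)\quad\text{in }C^1([-2,2]).
\]
For large $a$, Assumption \ref{A3} therefore holds with $m_1=3/2$ and $m_2$ close to $-1$.

Let $\kappa'\in(1,\kappa)$. Choose $b$ large, then $a$ large, then $r$ small, so that $m_2+r<-1/2$ and $e^{-br}-e^{-2b}\geq1/\kappa'$. If $|y_1|,|y_2|\leq1$, $\theta\in B_r(m_2)$ and $\theta'\in B_r(m_1)$ then $\ell(\theta,y)-\ell(\theta',y)\geq y_3^2/(2\kappa')-C$. The Gaussian tail gives $\rho_{2,r}(N^2)\geq N^{-2\kappa'-o(1)}$, and \eqref{eq:rate} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}]
Since $f_\theta>0$ on $\Theta$, the point $\vartheta_t$ is determined before $Y_t$ is observed. So the variables $\ell(\vartheta_t,Y_t)-L(\vartheta_t)$ are martingale differences with uniformly bounded conditional exponential moments. Fix $\iota>0$. By Bernstein's inequality, their average exceeds $\iota$ in absolute value on some block of $(2^k,2^{k+1}]$ with probability at most $2^{k+1}e^{-ck^2}$, which is summable.

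Let $t=2^k$. The period $(t,2t]$ contains at least $ct/R_t$ disjoint pairs of consecutive stages. By Lemma \ref{lem:stage}(b), given the past at the start of a pair, its second stage is regular with label 1 with probability at least $cu_t$. So the period has no such stage with probability at most $\exp(-ctq_t)$, which is summable in $k$. Such a stage contains a whole block.

As $\delta$ and $\iota$ are arbitrary, the average of $L(\vartheta_t)$ over the selected block tends to $L(\theta_\star)$ almost surely. The last part of Assumption \ref{A3} and the boundedness of $\Theta$ give $\check\theta_k\to\theta_\star$.
\end{proof}

\subsection{Proofs of the preliminary results}\label{sec:plem}

\subsubsection{Proof of Lemma \ref{lem:noise}}

The window $[t,t+v_0/s_t]$ contains $n_t=O\{1+q_t/(s_th_t^\nu)\}$ Student times. It contains a kick with probability $O(n_th_t^\nu t^{\epsilon\nu})=o(1)$, so it is enough to consider unconditioned increments. On this window $h_k/h_t$ is monotone and tends to one uniformly. By summation by parts we may replace $h_k$ by $h_t$.

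Let $\nu'\in(1,2)$ with $\nu'\leq\nu$. Truncating the increments at $xs_t$ and applying Kolmogorov's inequality, we see that the supremum over $[0,v_0]$ of the norm of the Student part of $Z_t^n$ exceeds $x$ with probability at most
\begin{equation}\label{eq:tail}
Cn_t(h_t/s_t)^{\nu'}x^{-\nu'}.
\end{equation}
If $\nu\geq2$ then $s_t=h_t^{2/3}$ for large $t$, and the coefficient of $x^{-\nu'}$ is $o(1)+O(t^{-\varrho}h_t^{(\nu'-2)/3})$. This tends to zero if $\nu'$ is close to 2. If $\nu<2$ take $\nu'=\nu$; the coefficient is then $o(1)+O(q_t/s_t^{1+\nu})=O(1)$. The Gaussian part has variance at most $v_0h_t^2/s_t^3\leq v_0$ in each coordinate. This proves the moment bound for $p_0\in(1,\nu')$.

Because of the logarithm in $q_t$, the ratio $q_t^{1/(1+\nu)}/h_t^{2/3}$ tends to zero or to infinity. In the first case \eqref{eq:tail} tends to zero, and the limit is Brownian motion. In the second case $\nu<2$ and the Gaussian part vanishes. The number of Student times before $t+v/s_t$ is then asymptotic to $v(s_t/h_t)^\nu\to\infty$, and the functional limit theorem for i.i.d.\ sums gives an isotropic $\nu$-stable limit.\qed

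\subsubsection{Proof of Lemma \ref{lem:cycle}}

Choose $b_0$ with $(1+Ne^{-b_0})^2\leq\cess N$. If the largest weight exceeds all others by a factor $e^{b_0}$ then $\mathrm{ESS}\leq\cess N$. Hence
\begin{equation}\label{eq:tie}
\mathrm{ESS}>\cess N\ \Longrightarrow\ \text{two live particles have log-weights within $b_0$ of each other.}
\end{equation}
Call \emph{free} the system driven by the same increments and data, but never resampled or reset. Its paths are independent of the data.

Run the free system for $m=\lceil M/h_t\rceil$ steps, fix $n\neq n'$ and let $D=\sum_{k=1}^m\|\theta_{t+k}^n-\theta_{t+k}^{n'}\|^2$. For large $t$ and $k\geq m/2$, the difference $\theta_{t+k}^n-\theta_{t+k}^{n'}$ has an independent Gaussian component with variance at least $cmh_t^2$ in each coordinate. Its norm is thus below $\iota h_t\sqrt m$ with probability at most $C\iota$. By Markov's inequality, $D\geq\iota^2M^2/4$ except with probability $C\iota$.

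Condition on the paths, and suppose that both particles are still live after $m$ steps. The difference of their log-weights is a constant plus a sum of independent terms. Its variance is at least $cD$ by Assumption \ref{A2}. The third absolute central moments sum to at most $CD$, by Assumption \ref{A1} and the boundedness of $\Theta$. By the Berry--Esseen inequality the difference lies in $[-b_0,b_0]$ with probability at most $CD^{-1/2}$.

Take $\iota$ small and then $M$ large. By \eqref{eq:tie}, from any state a resampling or a reset occurs within $m$ steps with probability at least $1/2$. So a collapse occurs within $m$ steps with probability at least $N^{1-N}/2$. Iterating gives $\zeta\leq t+t^{\alpha+\epsilon}$ w.o.p. Also, w.o.p.\ there are at most $\log^2t$ resamplings up to time $\zeta$.

Over $[t,t+t^{\alpha+\epsilon}]$ the Gaussian increments with a given index $n$ have total variance $O(t^{\epsilon-\alpha})$. The Student increments are symmetric, bounded by $t^{-\epsilon}$, and satisfy $\E\|U_k^n\|^2\leq\E\|U_k^n\|\leq Ch_t$. Their total variance is thus $O(t^{\epsilon-\varrho})$. Both totals are $o(t^{-2\epsilon})$. By Bernstein's inequality and a union bound, w.o.p.\ $\|\sum_{k\in J}U_k^n\|\leq t^{-\epsilon}\log^2t$ for all $n$ and all subintervals $J$. An ancestral line changes index only at resampling times, so it moves by at most $(1+\log^2t)\,t^{-\epsilon}\log^2t\leq t^{-\epsilon/2}$.\qed

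\subsubsection{Proof of Lemma \ref{lem:drift}}

Write $s=s_t$ and $g=\nabla L(x)$. Let $H\subset\Theta$ be a closed ball around $x$ on which $\|\nabla L\|\geq\|g\|/2$.

\emph{Step 1: linearization.} Let $x'\in H$, and let $\phi_k\in\Theta$ be determined before $Y_{t+k}$ is observed, with $\|\phi_k-x'\|\leq Ms$. Then, uniformly over these choices,
\begin{equation}\label{eq:lin}
\max_{j\leq v_0/s}\Big|\sum_{k=1}^j\big\{\ell(\phi_k,Y_{t+k})-\ell(x',Y_{t+k})-\nabla L(x')\cdot(\phi_k-x')\big\}\Big|\to0
\end{equation}
in probability. Indeed, the martingale part has variance at most $Cv_0M^2s$, and the Taylor remainders of $L$ sum to at most $Cv_0M^2s$. By stopping, \eqref{eq:lin} also holds when $\max_k\|\phi_k-x'\|/s$ is only tight.

\emph{Step 2: uniform integrability.} Start the free system at a time $t'\in[t,t+t^{\alpha+\epsilon}]$, from any state whose live particles have positions $x^n\in H$. By \eqref{eq:lin}, after $\lfloor v_0/s\rfloor$ steps the unnormalized log-weight of live particle $n$ is
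\[
A^n+\nabla L(x^n)\cdot\int_0^{v_0}Z_{t'}^n(v)\,\dd v+o_\P(1),
\]
where $A^n$ depends only on the initial state and the data. The middle terms are independent of each other and of the data. By Lemma \ref{lem:noise} they are asymptotically stable, with scale at least $cv_0^{1+1/\beta}$. Two given log-weights are therefore within $b_0$ with probability at most $Cv_0^{-1-1/\beta}+o(1)$. By \eqref{eq:tie} we can fix $v_0$ such that, for large $t$, the quiet system resamples within $\lfloor v_0/s\rfloor$ steps with probability at least $1/2$.

Cut the cycle into rounds, each ending at a resampling or after $\lfloor v_0/s\rfloor$ steps. Let $J$ be the first round that ends with a collapse, with a live particle outside $H$, or after time $t+t^{\alpha+\epsilon}$. Then $\P(J>j)\leq(1-N^{1-N}/2)^j$. Let $s\,\Xi_j$ be the largest displacement of a particle during round $j$. By Lemma \ref{lem:noise}, $\E(\Xi_j^{p_0}\ind\{J\geq j\})\leq C\P(J\geq j)$, so $\sum_{j\leq J}\Xi_j$ is bounded in $L^{p_0}$. On $\G$, and for large $t$, round $J$ ends at $\zeta$. Hence $s(\zeta-t)\leq v_0J$, and up to time $\zeta$ all particles are within $s\sum_{j\leq J}\Xi_j$ of $x_t$. In particular $s(\zeta-t)\ind_\G$ and $s^{-1}\|\Delta\|\ind_\G$ are uniformly integrable.

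\emph{Step 3: the limit system.} Let $N$ particles $z^n$ start at $0$ and move with independent copies $Z^n$ of $Z$. Their log-weights grow at rates $g\cdot z^n$, and they are resampled multinomially whenever $S=\sum_n(W^n)^2$ reaches $S_0=1/(\cess N)$. Let $\zeta_\infty$ and $\Delta_\infty$ be the first collapse time and point. The argument of Step 2 shows that $\zeta_\infty$ is reached after finitely many resamplings, and that $\zeta_\infty$ and $\max_n\sup_{v\leq\zeta_\infty}\|z^n(v)\|$ are integrable.

We claim that the threshold is crossed strictly: if the resampling due at a time $T$ were suppressed then, almost surely, $S$ would exceed $S_0$ at times arbitrarily close to $T$. Since $S$ is continuous between resamplings, $T$ is predictable, so almost surely no $Z^n$ jumps at $T$. Hence $S'(T)$ exists and is non-negative. The claim is clear if $S'(T)>0$. If $S'(T)=0$ then Taylor's formula gives
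\[
S(T+v)-S_0=\sum_nw_n\int_0^vg\cdot\{Z^n(T+v')-Z^n(T)\}\,\dd v'+O(v^2),
\]
where $w_n=2W^n(T)\{W^n(T)-S_0\}$. The $w_n$ are not all zero, because the weights are positive and $S_0>1/N$. By the strong Markov property and scaling, given the past at $T$ the sum exceeds $v^{1+1/\beta}$ with a positive probability that does not depend on $v$. By Fatou's lemma and Blumenthal's zero-one law, it almost surely does so for arbitrarily small $v$. As $1+1/\beta<2$, the claim follows.

Generate the multinomial draws by inverse transform from independent uniform variables. Up to time $\zeta$, the rescaled discrete system is a function of these variables, of the $Z_t^n$, and of the error processes in \eqref{eq:lin} with $x'=x_t$ and $\phi_k=\theta_{t+k}^n$, stopped at $\zeta$. By Skorokhod's representation we may assume that, almost surely, the uniform variables converge, $Z_t^n\to Z^n$, and the errors tend to zero locally uniformly.

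Now argue by induction over the resamplings. The log-weights converge uniformly, up to a term common to all particles. By strict crossing, the next resampling time converges. As the $Z^n$ are continuous at that time, the positions and weights there converge too. The uniform variables almost surely avoid the cumulative weights, so the parents eventually coincide. Thus $(s(\zeta-t),\Delta/s)$ converges in law to $(\zeta_\infty,\Delta_\infty)$. By Step 2 and Lemma \ref{lem:cycle}, the two limits in the statement are $\E\zeta_\infty\in(0,\infty)$ and $\E\Delta_\infty$.

\emph{Step 4: the mean displacement.} The map $z\mapsto2(g\cdot z)g/\|g\|^2-z$ preserves the law of $Z$ and leaves the weights unchanged. Hence $\E\Delta_\infty=b(x)g$ for some $b(x)\in\R$. Let $\mu=\sum_nW^n\,g\cdot z^n$ and $\mathsf v=\sum_nW^n(g\cdot z^n-\mu)^2$. Between resamplings,
\[
\dd\mu=\mathsf v\,\dd v+\sum_nW^n\,g\cdot\dd Z^n .
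\]
The last term is a martingale, since $\beta>1$. At a resampling, the jump of $\mu$ has conditional mean zero. Stop at the minimum of $\zeta_\infty$, $k$ and the $k$th resampling time, take expectations and let $k\to\infty$. Dominated and monotone convergence give
\[
b(x)\|g\|^2=\E\,\mu(\zeta_\infty)=\E\int_0^{\zeta_\infty}\mathsf v\,\dd v>0 .
\]
The proof is complete.\qed

\subsubsection{Proof of Lemma \ref{lem:relax}}

Write $V=V_i$, $s=s_t$ and $H=\{a/4\leq V\leq2b\}$. Let $\zeta_j$ and $X_j$, $j\geq0$, be the collapse times and points after $t$, and $\G_j$ the event that the cycle starting at $\zeta_j$ is good. By Lemma \ref{lem:cycle}, w.o.p.\ all cycles starting in $[t,t+3R_t]$ are good. On this event $V(X_0)\leq b+o(1)$, consecutive collapse points differ by $o(1)$, and every live particle is within $o(1)$ of the latest collapse point or of its initial ancestor.

For $X_j\in H$ and $\zeta_j\leq t+3R_t$ put
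\[
\xi_j=\big\{V(X_{j+1})-V(X_j)+c_1s^2(\zeta_{j+1}-\zeta_j)\big\}\ind_{\G_j}.
\]
We have $|\xi_j|\leq Ct^{-\epsilon/2}$, since $\alpha+2\epsilon<2\sigma$. Recall that $\nabla V\cdot\nabla L<0$ on the compact set $H$. By Taylor's formula, Lemma \ref{lem:drift} and a subsequence argument, we can fix $c_1>0$ such that, conditionally on the past and for large $t$,
\[
\E\xi_j\leq-cs,\qquad\E|\xi_j|\leq Cs .
\]
It follows that $\E\exp(t^{\epsilon/4}\xi_j)\leq1-ct^{\epsilon/4}s+Cs\leq1$.

Apply the maximal inequality for supermartingales from each of the at most $3R_t$ possible starting indices. We find that, w.o.p., whenever $X_j,\dots,X_k$ all belong to $H$ and $\zeta_k\leq t+3R_t$,
\[
V(X_{k+1})\leq V(X_j)+a/8-c_1s^2(\zeta_{k+1}-\zeta_j).
\]
If $X_0\in H$, the first run of collapse points in $H$ therefore stays below the level $b+a/8+o(1)$. It ends in $\{V<a/4\}$ after at most $2b/(c_1s^2)=o(R_t)$ steps. Any other run starts below $a/4+o(1)$ and so stays below $a/2$. As $\zeta_0-t=o(R_t)$, the lemma follows.\qed

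\subsubsection{Proof of Lemma \ref{lem:contest}}

Let $\psi_z(k)=\E\{(f_z/f_{\theta_\star})^k(Y_1)\}$. By Assumptions \ref{A1} and \ref{A3}, $\psi_z(k)\leq1-ck+Ck^2$ for small $k>0$, uniformly in $z\in\Theta\setminus D_1$. In particular $\kappa_\star>0$. Choose $\kappa_0\in(\kappa,1]$ with $\sup_z\psi_z(\kappa_0)\leq1$. By convexity $\sup_z\psi_z(\kappa)<1$. H\"older's inequality with exponent $\kappa_0/\kappa$ then shows that, for small $r_1$,
\[
\psi:=\sup_{z\in\Theta\setminus D_1}\E\big\{(f_z/f_{\theta_\star})^\kappa(Y_1)\,e^{2\kappa r_1G(Y_1)}\big\}<1 .
\]
While the two types are in their balls, a weighting step thus multiplies $O^\kappa$ by a factor of conditional mean at most $\psi$. Choose $n_0$ with $\psi(1+1/n_0)\leq1$.

At a resampling, the number $B$ of offspring of type 1 is binomial with parameters $N$ and $w=1/(1+O)$, and
\[
\E\Big(\frac{N-B}{B+1}\Big)=\sum_{k=0}^{N-1}\binom N{k+1}w^k(1-w)^{N-k}=\frac{1-w}{w}\,\P(B\geq1)\leq O .
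\]
If $B\geq n_0$, the new odds $(N-B)/B$ are at most $(1+1/n_0)(N-B)/(B+1)$.

Let $\Phi=O^\kappa$, stopped as follows. If a live particle is outside its set before a weighting step, freeze $\Phi$ at zero. At the first resampling with $B<n_0$, freeze it at $\{(N-B)/(B+1)\}^\kappa$, which is at least $\{N/(2n_0)\}^\kappa$. By the bounds above and Jensen's inequality, $\Phi$ is a non-negative supermartingale over complete iterations. On the event of the lemma it is frozen in the second way, and the maximal inequality concludes.\qed

\subsubsection{Proof of Lemma \ref{lem:stage}}

In this proof $c$ and $C$ do not depend on $N$ or $\delta$. Write $R=R_t$ and $u=u_t$.

\emph{Step 1: choice of constants.} Fix $r_0$ such that the closure of $B_{2r_0}(m_i)$ is in $D_i$ for every $i$. Consider the pairs $(z,x)$ for which either $z=m_1$ and $x\in\Theta\setminus B_{r_0}(m_1)$, or $z$ is a contested mode and $x=m_1$. There are $\eta>0$ and $M<\infty$ such that, for all these pairs,
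\[
\P\{\ell(z,Y_1)-\ell(x,Y_1)\geq2\eta,\ G(Y_1)\leq M\}\geq\eta .
\]
For the first kind of pair this holds because the difference has mean bounded below and second moment bounded above. We call an observation in this event \emph{favourable}.

Decreasing $r$ only strengthens (c). We may thus assume $r\leq\min\{r_0,r_1,\eta/(2M)\}$, with $r_1$ from Lemma \ref{lem:contest}. A favourable observation then gives every point of $B_r(z)$ at least $e^\eta$ times the likelihood of every point of $B_r(x)$. Let $\delta$ be so small that $\{V_i\leq2\delta\}\subset B_{r/2}(m_i)$ for all $i$. Finally, take compact sets $H_i$ with $B_{2r_0}(m_i)\subset H_i\subset D_i$. By Assumption \ref{A3} the volume of $E=\Theta\setminus\bigcup_iH_i$ can be made as small as we wish, depending on $N$ and $\delta$.

\emph{Step 2: reduction to one kick.} If the stage has no kick and $i\geq1$, it ends with label $i$ w.o.p., by Lemma \ref{lem:relax}. Two or more kicks occur in $[t,t+2R)$ with probability $O(u^2t^{2\epsilon\nu})=o(u)$. It remains to sum over the events that $U_k^n$ is the only kick in this window, for $n\leq N$ and Student times $k\in[t,t+R)$.

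Conditionally on such an event and on $U_k^n=y$, all other increments are those of the quiet system. The value $y$ is integrated over $\|y\|>k^{-\epsilon}$ against $\{1-o(1)\}p_k(y)$, where the Student density $p_k$ satisfies
\begin{equation}\label{eq:dens}
p_k(y)\leq Ch_k^\nu\|y\|^{-d-\nu},\qquad p_k(y)\geq ch_k^\nu\quad\text{if }\|y\|\leq\operatorname{diam}\Theta .
\end{equation}
Recall that $\sum_kh_k^\nu\sim u$. Failures of events that hold w.o.p.\ contribute $o(u)$.

\emph{Step 3: proof of (a).} Let $i\geq1$. By Lemma \ref{lem:relax}, w.o.p.\ the live particles are in $B_{r/2}(m_i)$ at time $k$. If the kicked particle is not live, lands outside $\Theta$ or lands in $H_i$, the same lemma shows that the final label is $i$ w.o.p.

Suppose it is live and lands at $z\in H_j$, $j\neq i$. We say that it \emph{wins} if the first collapse after time $k+1$ is onto one of its descendants. By Lemma \ref{lem:cycle}, w.o.p.\ this collapse occurs within $o(R)$ steps, and until then its descendants stay within $o(1)$ of $z$ and the other live particles stay in $B_r(m_i)$. Apply Lemma \ref{lem:relax} from the collapse time: w.o.p.\ the label at time $t+2R$ is $j$ if the kicked particle wins, and $i$ otherwise.

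A change of label thus needs a kick of norm at least $r_0$. By \eqref{eq:dens},
\[
1-P(i)\leq CNu+o(u),\qquad P(0)\leq CN\operatorname{vol}(E)\,u+o(u).
\]
Choosing $\operatorname{vol}(E)$ small proves (a).

\emph{Step 4: proof of (b).} Start from any state and let $k\in[t+R/2,t+R)$. By Lemma \ref{lem:cycle}, w.o.p.\ all particles at time $k$ are within $o(1)$ of the latest collapse point $x$. Let a particle of maximal weight be kicked into $B_{r/2}(m_1)$. By \eqref{eq:dens} these kicks have total probability at least $cu$.

If $x\in B_{r_0}(m_1)$ then all live particles are in $H_1$, and Lemma \ref{lem:relax} gives final label 1 w.o.p. Otherwise, the next $m$ observations are all favourable for $(m_1,x)$ with probability at least $\eta^m$, and w.o.p.\ no particle moves by more than $o(1)$ meanwhile. The weight of the kicked particle starts at $1/N$ or more. Until a resampling occurs, its odds are multiplied by at least $e^\eta$ at each step. For $m=m(N)$ large enough, a resampling therefore occurs within these $m$ steps. It is a collapse onto the kicked particle with probability at least $N^{-N}$. Lemma \ref{lem:relax} then gives $P(1)\geq c_Nu$.

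If $i=1$ and $m_j$ is contested, the same argument applies to the pair $(m_j,m_1)$.

\emph{Step 5: proof of (c).} In any state $\sum_n(\hat W^n)^2<1/(\cess N)$. This has two consequences. First, all weights are at most $1/2$ when $N$ is large. Secondly, call a particle \emph{heavy} if its weight is at least $1/(2N)$. The heavy particles carry at least half of the mass, so by the Cauchy--Schwarz inequality there are at least $\cess N/4$ of them.

Let $i=1$ and let particle $n$ land in $H_j$. Give it type 2 and the others type 1, so that $O\leq2\hat W_k^n$. By Lemma \ref{lem:contest} it wins with probability at most $C(\hat W_k^n/N)^\kappa+o(1)$. Since $\sum_n(\hat W_k^n)^\kappa\leq N^{1-\kappa}$, Step 3 and \eqref{eq:dens} give the upper bound.

For the lower bound, let a heavy particle land in $B_{r/2}(m_j)$. These kicks have total probability at least $cNu$. With probability at least $\rho_{j,r}(N^2)$, the next observation raises its weight to at least $N/(N+2)$. For large $N$ this triggers a resampling, which is a collapse onto it with probability at least $(1+2/N)^{-N}\geq e^{-2}$.

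\emph{Step 6: proof of (d).} Let $i\geq2$ and let a heavy particle land in $B_{r/2}(m_1)$. Again these kicks have total probability at least $cNu$. Give this particle type 1 and the others type 2.

If $B$ is binomial with parameters $N$ and $w\geq1/(2N)$, then $\P(B\geq Nw)\geq1/4$. For $w>1/N$ this is Theorem 1 of \citet{GM}, and otherwise $\P(B\geq1)\geq1-e^{-1/2}$. Hence, with probability at least $(\eta/4)^m-o(1)$, the next $m$ observations are favourable for $(m_1,m_i)$ and no resampling in these steps lowers the weight of type 1. In that case $O\leq2Ne^{-m\eta}$ after $m$ steps.

By Lemma \ref{lem:contest} with $z=m_i$, the kicked particle then fails to win with conditional probability at most $(4n_0e^{-m\eta})^\kappa+o(1)$. This is below $1/2$ for an $m$ that does not depend on $N$. By Step 3, $P(1)\geq cNu$. The proof is complete.\qed

\end{document}
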